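# The Density Cost of Optimal Posterior Summaries: Logarithmic Rates and a Cube-Root Barrier under Sliced Wasserstein Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Mueller (2024) summarize a mixture posterior by a mixing measure with small posterior expected sliced Wasserstein loss, and convolve it with the kernel to estimate the density. They search only among posterior draws and regard this as a limitation. We show that, for Gaussian location mixtures, removing the limitation can ruin the density estimate. Under a Dirichlet process prior, the best posterior draw estimates the density at a nearly parametric rate, while the exact Bayes rule is in general no faster than a negative power of $\log n$. For squared loss, no prior removes the conflict. If the posterior contracts on densities at the uniform rate $n^{-a}$ with $a>1/3$, the Bayes rule has worst-case density error at least $n^{-(1-2a)-o(1)}$. On the line we construct priors attaining this bound for every such $a\le1/2$. There, the best exponent that a posterior and its optimal summary can share is exactly $1/3$.

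## 1 Introduction

We study the density estimate that results from summarizing a posterior by optimal transport. Let $Y_1,\dots,Y_n$ be sampled from a mixture density $F_G$, and place a prior on the mixing measure $G$. Nguyen and Mueller (2024) propose the point estimate

$$\widehat G\in\arg\min_{G'}\ \mathbb E\big[SW_2^q(G,G')\mid Y_1,\dots,Y_n\big],\tag{1}$$

where $SW_2$ is a sliced Wasserstein distance, and report $F_{\widehat G}$ as the density estimate. They use $q=1$. The choice $q=2$ gives the sliced barycenter of Bonneel et al. (2015). Their algorithm does not solve (1). It returns the *medoid*, the Monte Carlo draw with the least average distance to the other draws, and they find that its density is accurate. Would the density be as accurate if (1) were actually solved?

Known rates do not decide this. For Gaussian location mixtures, Dirichlet process (DP) posteriors contract on densities at a nearly parametric rate (Ghosal and van der Vaart, 2001). The general rate for the mixing measure is logarithmic (Nguyen, 2013); see Ascolani (2026) and Bariletto et al. (2026) for recent refinements and extensions. An estimate can therefore be far from the true mixing measure and still have an excellent density, as posterior draws do. Backhoff-Veraguas et al. (2022) prove consistency of posterior Wasserstein barycenters and show that they have less variance than the posterior mean measure. The underdispersion of Bayes estimates of an ensemble goes back to Louis (1984) and Ghosh (1992). To our knowledge, no lower bound on the rate of $F_{\widehat G}$ has been given.

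We start from this underdispersion. For squared loss, the second moment of the summary falls short by at least its posterior expected loss, and the shortfall is visible in the density. The main work is to bound that loss from below. Minimax lower bounds for deconvolution do not do this, since a posterior could concentrate tightly around a wrong mixing measure. We prove that a posterior that learns the density quickly cannot always concentrate in this way, and on the line we find the exact trade-off.

Section 2 sets up the problem. Section 3 compares the medoid with the Bayes rule under the DP. Section 4 gives the lower bound for arbitrary priors and the matching construction. All proofs are in the appendices.

## 2 Point estimates and their implied densities

### 2.1 Problem Setup

Let $B$ be the closed unit ball of $\mathbb R^d$, let $\mathcal G$ be the set of probability measures on $B$, and let $\phi$ be the standard normal density. Write $F_G=\phi*G$. The data are i.i.d. from $F_0=F_{G_0}$ with $G_0\in\mathcal G$, and $\mathbb E_0$ denotes expectation under this law, including any Monte Carlo randomness. The prior on $\mathcal G$ is $\Pi$, the posterior is $\Pi_n$, and $\Pi_ng=\int g\,d\Pi_n$. Densities are compared by total variation distance $TV$ and by
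$$h^2(G,G')=\int\big(\sqrt{F_G}-\sqrt{F_{G'}}\big)^2 .$$
Recall that $TV(F_G,F_{G'})\le h(G,G')$.

Let $Q_G(v,\cdot)$ be the quantile function of the projection of $G$ on $v\in\mathbb S^{d-1}$. In the $L^2$ space of the uniform law on $\mathbb S^{d-1}\times(0,1)$,

$$D(G,G'):=SW_2(G,G')=\|Q_G-Q_{G'}\|,\qquad s(G):=\|Q_G\|^2=\frac1d\int|\theta|^2\,dG .$$

When all components have the same covariance, the three distances of Nguyen and Mueller (vectorized SW, Mix-SW and SMix-W, of order 2) are constant multiples of $D$. They therefore give the same summaries in this model.

**Definition 1.** Let $\mathsf P$ be a probability on $\mathcal G$ and $q\in\{1,2\}$. A probability measure $\widehat G$ on $\mathbb R^d$ with finite second moment is an *optimized summary* of $\mathsf P$ if
$$\int D^q(G,\widehat G)\,d\mathsf P(G)\le\int D^q(G,t\cdot\widehat G)\,d\mathsf P(G)$$
for all $t<1$ sufficiently close to $1$. Here $t\cdot\widehat G$ is the image of $\widehat G$ under $\theta\mapsto t\theta$.

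The definition asks only that a slight shrinkage brings no improvement. It covers every global or local minimizer over all measures, over $\mathcal G$, or over measures with at most $K$ atoms. We apply it to $\mathsf P_M$, the empirical law of $M$ independent posterior draws, and to $\mathsf P_\infty=\Pi_n$. The number $M$ may depend on $n$. Summaries are taken to be measurable when they appear in expectations.

### 2.2 Underdispersion

Let $\omega(x)=x\log(e/x)$, which is increasing and concave on $[0,1]$.

**Proposition 1.** *Let $\widehat G$ be an optimized summary of $\mathsf P$, and let $V=\int D^2(G,\widehat G)\,d\mathsf P$.*

*(a) If $q=2$, then $V\le\int s\,d\mathsf P-s(\widehat G)$.*

*(b) If $q\in\{1,2\}$ and $r>0$, then*
$$V\le20\,\mathsf P\{D(G,\widehat G)\le r\}+20\,\mathsf P\{s(G)>s(\widehat G)+r^2/2\}.$$

*(c) For every $G_0\in\mathcal G$, $\ s(G_0)-s(\widehat G)\le C_d\,\omega\big(TV(F_{\widehat G},F_0)\big)$.*

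Appendix A.2 proves Proposition 1 and the following consequence. Define the *posterior spread*
$$U_n(G_0)=\mathbb E_0\iint D^2(G,G')\,d\Pi_n(G)\,d\Pi_n(G').$$
If $q=2$ and $2\le M\le\infty$, every optimized summary of $\mathsf P_M$ satisfies

$$U_n(G_0)\le C_d\,\omega\big(\mathbb E_0TV(F_{\widehat G},F_0)\big)+C_d\,\mathbb E_0\Pi_nh(\cdot,G_0).\tag{2}$$

Thus optimization turns posterior uncertainty about $G$ into error in the density, even when all draws have almost the same density.

## 3 Summaries under a Dirichlet Process Prior

In this section $\Pi$ is the DP with fixed concentration $\alpha>0$ and uniform base measure on $B$.

### 3.1 Selecting a posterior draw

**Proposition 2.** *Let $G_1,\dots,G_M$ each have law $\Pi_n$ given the data, with arbitrary dependence. Any $\widetilde G$ selected from them satisfies*
$$\sup_{G_0\in\mathcal G}\mathbb E_0TV(F_{\widetilde G},F_0)\le C\sqrt{\frac{(\log n)^{d+1}+\log M}{n}} .$$
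*Moreover, for $q\in\{1,2\}$, the best draw minimizes $G'\mapsto M^{-1}\sum_mD^q(G_m,G')$ up to a factor of $2$.*

This is a routine consequence of posterior contraction (Appendix A.3). It supports the empirical findings for the medoid and is our benchmark.

### 3.2 Optimizing the loss

Recovering that last factor of at most $2$ in the loss destroys the polynomial rate.

**Theorem 1.** *There is a constant $\kappa=\kappa(d)$ with the following properties.*

*(a) Let $d\ge2$, let $G_0\ne\delta_0$ be rotation invariant, let $q\in\{1,2\}$, and let $(\log n)^\kappa\le M\le\infty$. With probability tending to one, every optimized summary of $\mathsf P_M$ satisfies*
$$TV(F_{\widehat G},F_0)\ge(\log n)^{-\kappa}.$$

*(b) Let $d\ge1$, let $G_0$ have a bounded density, let $q=2$, and let $2\le M\le\infty$. Every sequence of optimized summaries of $\mathsf P_M$ satisfies $\mathbb E_0TV(F_{\widehat G},F_0)\ge(\log n)^{-\kappa}$ for infinitely many $n$.*

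The proof is in Appendix A.4. Both parts use that a posterior draw has nearly all its mass on polylogarithmically many atoms. In (a), a small rotation moves these atoms appreciably but barely changes the likelihood. In (b), the posterior must travel a definite distance to reach $G_0$, and its speed is limited by its spread. The proof of (a) also applies to the stick-breaking prior truncated at any level $K\ge C_d(\log n)^d$.

**Corollary 1.** *In the setting of Theorem 1(a), let $\widetilde G_M$ be the medoid of the first $M$ terms of a sequence of independent posterior draws. With probability tending to one as $n\to\infty$,*
$$\liminf_{M\to\infty}TV(F_{\widetilde G_M},F_0)\ge(\log n)^{-\kappa}.$$

So the dependence on $M$ in Proposition 2 cannot be removed, although it is harmless at practical Monte Carlo sizes.

## 4 Summaries under Arbitrary Priors

We now take $q=2$ and allow any prior on $\mathcal G$, possibly depending on $n$. The worst-case risks of a posterior draw and of the summary are

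$$\epsilon_n^2=\sup_{G_0\in\mathcal G}\mathbb E_0\Pi_nh^2(\cdot,G_0),\qquad\delta_n=\sup_{G_0\in\mathcal G}\mathbb E_0TV(F_{\widehat G},F_0).$$

### 4.1 A lower bound

**Theorem 2.** *Let $d\ge1$, $1/3<a\le1/2$ and $2\le M\le\infty$. For every sequence of priors and of optimized summaries of $\mathsf P_M$,*
$$\epsilon_n\le n^{-a+o(1)}\quad\Longrightarrow\quad\delta_n\ge n^{-(1-2a)-o(1)}.$$

At $a=1/2$, every prior with a nearly parametric posterior has a Bayes rule whose worst-case density error decays more slowly than every negative power of $n$, if it decays at all. Also, $\epsilon_n$ and $\delta_n$ cannot both be $O(n^{-a})$ with $a>1/3$.

The proof, in Appendix A.5, differentiates posterior expectations along a path of true distributions with matching low moments. Moment matching is a standard source of lower bounds for mixtures (Wu and Yang, 2020). The path argument is related in spirit to the bias–variance bounds of Derumigny and Schmidt-Hieber (2023), but it bounds a posterior variance instead of a sampling variance.

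### 4.2 Priors attaining the bound

**Theorem 3.** *Let $d=1$ and $1/3\le a\le1/2$. There are priors for which $\epsilon_n\le n^{-a+o(1)}$ and the exact Bayes rule has $\delta_n\le n^{-(1-2a)+o(1)}$.*

The priors are supported on densities of the form $1/u$, with $u$ a positive polynomial. These maximize Burg's entropy under moment constraints (Borwein and Lewis, 1993). The difficulty is to control $W_2$ across regions where the density is very small. For this we prove a version of the Chebyshev–Markov–Stieltjes inequalities (Szegő, 1939) that tolerates errors in the moments. For a signed measure $\nu$ and a polynomial $u=\sum_ju_j\theta^j/\sqrt{j!}$, put
$$\mu_j(\nu)=\int\frac{\theta^j}{\sqrt{j!}}\,d\nu,\qquad\|u\|_*=\sum_j|u_j| .$$

**Proposition 3.** *Let $u$ have degree at most $k$ and be positive on $[-1,1]$. For every finite signed measure $\nu$ on $[-1,1]$ and every $x\in[-1,1]$,*
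$$u(x)\,\big|\nu([-1,x])\big|\le3^k\int u\,d|\nu|+36^k\,\|u\|_*\max_{0\le j\le k}|\mu_j(\nu)| .$$

Proposition 3 and Theorem 3 are proved in Appendices A.6 and A.7.

## 5 Conclusion

In Gaussian location mixtures, restricting the search to posterior draws protects the density estimate. Refining the medoid to a local optimum can replace a nearly parametric rate by a logarithmic one. For squared loss, a different prior can restore a polynomial rate only by slowing the posterior itself.

Several questions remain. We have not optimized $\kappa$, Theorem 2 is proved only for squared loss, and its sharpness only on the line. We use exact sliced distances, not finitely many projections. Finally, we do not treat unknown component covariances. Parts (a) and (b) of Proposition 1 have analogues for Mix-SW on bounded parameter sets, but the relevant second moment involves $\log\Sigma$ and is no longer determined by the density.

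## A Appendices

### A.1 Preliminaries

Throughout, $n$ is large. Constants $c,C$ may depend on $d$, on $\alpha$, and, in Appendix A.4, on $G_0$. We write $X\lessapprox X'$ for $X\le n^{o(1)}X'$, with a deterministic factor that is uniform over $\mathcal G$. Set $R=3\sqrt{\log n}$ and $\Omega=\{\max_i|Y_i|\le R\}$. Since $F_G(y)/\phi(y)=\int e^{\theta\cdot y-|\theta|^2/2}dG$,

$$e^{-|y|-1/2}\le\frac{F_G(y)}{\phi(y)}\le e^{|y|}\quad(G\in\mathcal G),\qquad\int_{|y|>R}e^{3|y|}\phi\le n^{-4}.\tag{3}$$

In particular $\Omega^c$ has probability at most $n^{-3}$.

**Divergences.** Jia, Polyanskiy and Wu (2023, Appendix E) show that, on $\mathcal G$,

$$\int\frac{(F_G-F_{G'})^2}{F_{G'}}\le C_d\,h^2(G,G').\tag{4}$$

We recall the argument. The function $g=\log(F_G/F_{G'})$ is 2-Lipschitz and $|g(0)|\le1/2$. On the ray in direction $v$, the two integrands are comparable up to the first radius $r\ge5/4$ at which $g=3$. Beyond $r$, Gaussian decay bounds the left side's contribution by $Cr^{d-1}F_{G'}(rv)$. On $[r-1,r]$ we have $g\ge1$ and $F_{G'}\ge F_{G'}(rv)/e$, so this segment contributes at least $cr^{d-1}F_{G'}(rv)$ to $h^2$.

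By Cauchy–Schwarz, for any function $g$,

$$\Big|\int g\,(F_G-F_{G'})\Big|\le h(G,G')\Big\{2\int g^2(F_G+F_{G'})\Big\}^{1/2}.\tag{5}$$

Hence second moments of $G$ and $G'$ differ by at most $Ch(G,G')$.

**Smooth functionals.** If $f$ is smooth and supported in $2B$, then for any $G,G'$ with finite second moments,

$$\Big|\int f\,d(G-G')\Big|\le C\|f\|_{C^{d+2}}\,D(G,G').\tag{6}$$

Indeed, at frequency $rv$ the characteristic functions differ by at most $r$ times the $W_2$ distance between the projections on $v$. Also $|\hat f(rv)|\le C\|f\|_{C^{d+2}}(1+r)^{-d-2}$. Fourier inversion in polar coordinates gives (6).

**Hermite expansions.** The orthonormal Hermite polynomials satisfy $e^{\theta y-\theta^2/2}=\sum_j\theta^jH_j(y)/\sqrt{j!}$. Cauchy's estimate gives $|H_j(y)|/\sqrt{j!}\le r^{-j}e^{r|y|+r^2/2}$ for all $r>0$. Taking $r=\sqrt j$ yields $|H_j(y)|\le e^{\sqrt j|y|+j/2}$.

When $d>1$, define $\mu_j(G)$ using the first coordinate. Then $\mu_j(G)=\int H_j(y_1)F_G(y)\,dy$. Suppose $4\le k=O(\log n/\log\log n)$, so that $C^ke^{\sqrt kR}=n^{o(1)}$. Using also $r=\sqrt k$ and (5), we obtain, for $j\le k$ and $|y|\le R$,

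$$|H_j(y)|\lessapprox1,\qquad\sum_{l\ge k}\frac{|H_l(y)|}{\sqrt{l!}}\lessapprox\frac1{\sqrt{k!}},\qquad|\mu_j(G)-\mu_j(G')|\lessapprox h(G,G').\tag{7}$$

**Adding one observation.** Let $\Pi_m$ be the posterior from the first $m$ observations, and let $\mathrm{Cov}_m$ be covariance under it. Put $\bar G=\int G\,d\Pi_m$ and $\bar F=F_{\bar G}$. For bounded $g$, Bayes' formula gives

$$\Pi_{m+1}g=\Pi_mg+\mathrm{Cov}_m\big(g(G),F_G(Y_{m+1})\big)\big/\bar F(Y_{m+1}).\tag{8}$$

By convexity, $h^2(\bar G,G')\le\Pi_mh^2(\cdot,G')$ for every $G'$.

**Contraction.** The next lemma follows the method of Ghosal and van der Vaart (2001). Let $\rho(G,G')=\sup_{|y|\le R}|\log F_G(y)-\log F_{G'}(y)|$.

**Lemma 1.** *Suppose $\Pi\{\rho(G,G_0)\le1/n\}\ge e^{-L}$ with $L\ge(\log n)^{d+1}$. Then*
$$\mathbb E_0\big[1_\Omega\,\Pi_n\{nh^2(G,G_0)>x\}\big]\le e^{-cx}\qquad(x\ge CL).\tag{9}$$
*For any possibly data-dependent set $E\subset\mathcal G$,*
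$$\mathbb E_0[1_\Omega\,\Pi_n(E)]\le e^{L+1}\int\mathbb P_G(G\in E)\,d\Pi(G),\tag{10}$$
*where $\mathbb P_G$ denotes sampling from $F_G$. The DP satisfies the hypothesis with $L=C(\log n)^{d+1}$, uniformly in $G_0$.*

*Proof.* For $|y|\le R$ and $\theta\in B$, replace the exponential in $e^{\theta\cdot y-|\theta|^2/2}$ by its Taylor polynomial of degree $k_0=\lceil\log n\rceil$. The error is at most $n^{-3}$. The result is a polynomial in $\theta$ of degree at most $2k_0$ whose absolute coefficients sum to at most $n^{o(1)}$. Thus $\rho(G,G')\le1/n$ whenever the $N_0\le C(\log n)^d$ moments of degree at most $2k_0$ agree within $n^{-2}$. So $\mathcal G$ has a $1/n$-net for $\rho$ of size at most $e^{CL}$. Note also that $\rho\le1/n$ implies $h\le C/n$.

Let $\Lambda(G)=\prod_i(F_G/F_0)(Y_i)$. On $\Omega$ we have $\int\Lambda\,d\Pi\ge e^{-L-1}$, and Fubini's theorem gives (10). For a net point with $nh^2(G,G_0)\ge x/2$, Markov's inequality for $\sqrt\Lambda$ shows that $\Lambda(G)\ge e^{-x/4}$ has probability at most $e^{-x/8}$. On $\Omega$, outside an event of probability $e^{CL-x/8}$, the posterior mass in (9) is therefore at most $e^{L+2-x/4}$. This proves (9).

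For the DP, Carathéodory's theorem gives a measure with at most $N_0$ atoms that matches these moments of $G_0$. Write it in stick-breaking form. With prior probability at least $n^{-CN_0}$, the corresponding stick variables and atoms of the DP lie within $n^{-3}$ of their targets. The moments then agree within $n^{-2}$. ∎

### A.2 Proof of Proposition 1

Write $\widehat Q=Q_{\widehat G}$ and $D=D(G,\widehat G)$. Since $Q_{t\cdot\widehat G}=t\widehat Q$, let $qI(G)$ be the right derivative at $\tau=0$ of $\|Q_G-\widehat Q+\tau\widehat Q\|^q$. Definition 1 and dominated convergence give $\int I\,d\mathsf P\ge0$. When $D>0$ or $q=2$,
$$I(G)=D^{q-2}\langle Q_G-\widehat Q,\widehat Q\rangle=\tfrac12D^{q-2}\{s(G)-s(\widehat G)-D^2\}.$$
Taking $q=2$ proves (a).

For (b), note that $\|Q_G\|\le1$. If $\|\widehat Q\|>1$, then $I<0$ everywhere, which is impossible. Hence $\|\widehat Q\|\le1$, $D\le2$ and $|I|\le2$. On $E=\{D>r,\ s(G)\le s(\widehat G)+r^2/2\}$ we have $I\le-D^q/4\le-D^2/8$. Therefore $\int_ED^2\,d\mathsf P\le16\,\mathsf P(E^c)$. Adding $\int_{E^c}D^2\,d\mathsf P\le4\,\mathsf P(E^c)$ proves (b).

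For (c), let $\tau=TV(F_{\widehat G},F_0)$. Truncating $|y|^2$ at $r^2$ gives
$$d\{s(G_0)-s(\widehat G)\}=\int|y|^2(F_0-F_{\widehat G})\le r^2\tau+\int(|y|^2-r^2)_+F_0\le r^2\tau+Ce^{-r^2/4}.$$
Take $r^2=4\log(e/\tau)$.

Finally, the Hilbert structure gives $\iint D^2(G,G')\,d\mathsf P_M\,d\mathsf P_M\le2V$. The left side has expectation $(1-1/M)U_n(G_0)$. Parts (a) and (c), inequality (5) and Jensen's inequality yield (2). ∎

### A.3 Proof of Proposition 2

By (9), the event $\Omega\cap\{\max_mnh^2(G_m,G_0)>x\}$ has probability at most $Me^{-cx}$ for $x\ge CL$. Integrating in $x$ proves the rate.

The loss of the best draw is at most $M^{-2}\sum_{m,l}D^q(G_m,G_l)$. For every $G'$, this is at most $2M^{-1}\sum_mD^q(G_m,G')$, by the triangle inequality when $q=1$ and by the Hilbert structure when $q=2$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Let $L=C(\log n)^{d+1}$ be as in Lemma 1 and let $N=\lceil C_1L\rceil$. Define
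$$\mathcal S=\{G:\ nh^2(G,G_0)\le C_1L,\ \text{and some $N$ points carry $G$-mass at least }1-1/n\}.$$
By stick-breaking and Markov's inequality, the second condition fails with prior probability at most $n\{\alpha/(1+\alpha)\}^N$. For large $C_1$, Lemma 1 gives $\mathbb E_0\Pi_n(\mathcal S^c)\le2n^{-3}$.

**Part (a).** Let $O_t$ be rotation through angle $t$ in the first two coordinates, acting also on measures. Both $\Pi$ and $\mathcal S$ are invariant.

*Step 1: the likelihood varies slowly under rotation.* Define the periodic function
$$\ell_G(t)=\sum_i\log\frac{F_{O_tG}(Y_i)}{F_G(Y_i)},$$
and let $\|\ell_G\|_1$ be the average of its absolute value over a period. For $G\in\mathcal S$ we have $nh^2(G,O_tG)\le4C_1L$. Under $\mathbb P_G$, the variable $e^{\ell_G(t)}$ has mean $1$, and by (4), $e^{-\ell_G(t)}$ has mean at most $e^{CL}$. Jensen's and Markov's inequalities give $\mathbb P_G(\|\ell_G\|_1>C_2L)\le e^{-2L}$ for large $C_2$. By (10),
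$$\mathbb E_0\big[1_\Omega\,\Pi_n\{G\in\mathcal S:\|\ell_G\|_1>C_2L\}\big]\le e^{1-L}.$$

For $|y|\le R$, $\theta\in B$ and complex $t$ with $|\mathrm{Im}\,t|\le c/R$, we have $|y\cdot O_t\theta-y\cdot O_{\mathrm{Re}\,t}\theta|\le1$. So $\int e^{y\cdot O_t\theta-|\theta|^2/2}dG$ has positive real part, and its logarithm is bounded by $CR$. On $\Omega$, the function $\ell_G$ is thus analytic and bounded by $CnR$ in this strip. Its $j$th Fourier coefficient has modulus at most
$$\min\{\|\ell_G\|_1,\ CnRe^{-c|j|/R}\}.$$
Splitting the differentiated series at $|j|=CR\log n$ gives $\|\ell_G'\|_\infty\le C(\log n)^3(1+\|\ell_G\|_1)$.

Consequently, with $A_0=C(\log n)^3L$, the data-dependent set
$$\mathcal T=\{G\in\mathcal S:\|\ell_G'\|_\infty\le A_0\}$$
satisfies $\mathbb E_0\Pi_n(\mathcal T^c)\le4n^{-3}$. It is invariant under every $O_t$. Along each orbit in $\mathcal T$, the likelihood is at most $CA_0$ times its average. Averaging Bayes' formula over rotations therefore gives, for $E\subset\mathcal T$,

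$$\Pi_n(E)\le CA_0\sup_{G\in\mathcal T}\mathrm{Leb}\{t\in[0,2\pi]:O_tG\in E\}.\tag{11}$$

*Step 2: rotation moves a draw.* Put $m=\int(\theta_1^2+\theta_2^2)\,dG_0>0$ and $W=B\cap\{\theta_1^2+\theta_2^2\ge m/4\}$. By (5), every $G\in\mathcal S$ has $G(W)\ge m/2$. Hence it has an atom $\theta^*\in W$ of mass at least $m/(4N)$.

Fix a smooth $O_t$-invariant cutoff $0\le\sigma\le1$ that equals $1$ on $W$ and is supported in $2B\setminus\{\theta_1=\theta_2=0\}$. Let $\varphi(\theta)$ be the polar angle of $(\theta_1,\theta_2)$, and set $c_j(G)=\int\sigma e^{ij\varphi}dG$. With $J=\lceil8N/m\rceil$, positivity of the Fejér kernel gives
$$\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)c_j(G)e^{-ij\varphi(\theta^*)}\ge\frac{Jm}{4N}\ge2 .$$
Since $c_0\le1$, some $0<|j|<J$ has $|c_j(G)|\ge1/J$.

Now $c_j(O_tG)=e^{ijt}c_j(G)$. For any $G'$, (6) shows that the condition $D(O_tG,G')\le r$ confines $e^{ijt}$ to a disc of radius $CJ^{d+3}r$. By (11), there is a power $A$ of $\log n$, with exponent depending only on $d$, such that

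$$\Pi_n\{D(G,G')\le r\}\le Ar+\Pi_n(\mathcal T^c)\qquad\text{for all }G'\text{ and }r>0.\tag{12}$$

*Step 3: conclusion.* Let $p(r)=\sup_{G'}\mathsf P_M\{D(G,G')\le r\}$. Then $p(r)^2\le(\mathsf P_M\otimes\mathsf P_M)\{D\le2r\}$. By (12), the right side has expectation at most $1/M+2Ar+4n^{-3}$.

Suppose $M\ge A^9$. Then $p(A^{-2})=o_P(1)$, so with probability tending to one every summary has $V\ge A^{-4}/2$. Moreover, $p(A^{-10})$ and $\mathsf P_M(\mathcal S^c)$ are both $o_P(A^{-4})$. Apply Proposition 1(b) with $r=A^{-10}$. With probability tending to one, for every optimized summary there is $G\in\mathcal S$ with $s(G)>s(\widehat G)+A^{-20}/2$. By (5), $s(G_0)-s(\widehat G)\ge A^{-20}/4$. Proposition 1(c) gives $TV(F_{\widehat G},F_0)\ge A^{-21}$.

**Part (b).** Let $g(G)=D(G,G_0)$ and $x_n=\mathbb E_0\Pi_ng$. The space $(\mathcal G,D)$ is compact, and $G\mapsto F_G$ is continuous and injective. Hence (9) implies $x_n\to0$.

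Every $G\in\mathcal S$ has an atom of mass at least $1/(2N)$, while the projections of $G_0$ have uniformly bounded densities. In each projection, mass at least $1/(4N)$ must therefore move a distance at least $c/N$. Thus
$$x_n\ge cN^{-3/2}\ge c(\log n)^{-3(d+1)/2}.$$

Integrating (8) against $F_0$ gives
$$x_{n+1}-x_n=\mathbb E_0\,\mathrm{Cov}_n\Big(g(G),\int\frac{(F_G-\bar F)(F_0-\bar F)}{\bar F}\Big).$$
By (4), the inner integral is bounded in modulus by $Ch(G,\bar G)h(G_0,\bar G)$, whose $L^2(\Pi_n)$ norm is at most $C\,\Pi_nh^2(\cdot,G_0)$. Since $g$ is 1-Lipschitz for $D$, Cauchy–Schwarz and (9) give
$$|x_{n+1}-x_n|\le C\sqrt{U_n(G_0)}\,\frac{(\log n)^{d+1}}n .$$
If $U_n(G_0)\le(\log n)^{-5d-8}$ for all large $n$, summation would give $x_n\le C(\log n)^{-3(d+1)/2-1/2}$, a contradiction. So the reverse inequality holds infinitely often. For those $n$, when large, (2) and (9) give $\mathbb E_0TV(F_{\widehat G},F_0)\ge(\log n)^{-5d-9}$. ∎

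**Corollary 1.** Fix the data. The posterior has full support on the compact space $\mathcal G$, so the draws are almost surely dense. The Monte Carlo losses are uniformly Lipschitz and hence converge uniformly to the posterior expected loss. Every limit point of the medoids therefore minimizes that loss over $\mathcal G$ and is an optimized summary of $\Pi_n$. Apply Theorem 1(a) and the continuity of $G\mapsto F_G$. ∎

### A.5 Proof of Theorem 2

*Step 1: a short path of densities.* Fix $b\in(1/3,a)$, put $\eta=n^{-b}$, and let $k$ be the least integer with $\sqrt{k!}\ge1/\eta$. Let $T_k$ be the Chebyshev polynomial and $G^0$ the arcsine law on the segment $[-1,1]$ of the first axis. For $0\le t\le1$ define
$$dG^t=\{1+tT_k(\theta_1)\}\,dG^0,\qquad F_{G^t}=F^0+t\dot F,\qquad\psi(G)=\int T_k(\theta_1)\,dG .$$
Write $\mathbb E^t$ for expectation when the truth is $G^t$. Then $|\psi|\le1$ and $\psi(G^t)=t/2$. The absolute coefficients of $T_k$ sum to at most $C^k$. So (7), and (6) with a cutoff, give

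$$|\psi(G)-\psi(G')|\lessapprox\min\{h(G,G')/\eta,\ D(G,G')\}.\tag{13}$$

The measure $T_k\,dG^0$ annihilates polynomials of degree below $k$. By (3) and (7), $|\dot F/F^0|\lessapprox\eta$ on $|y|\le R$, while $|\dot F/F^0|\le1$ everywhere. Hence $h(G^t,G^0)\lessapprox\eta$. Define
$$\xi(G)=\int(F_G-F^0)\,\dot F/F^0 ,$$
so that $|\xi(G)|\lessapprox\eta\,h(G,G^0)+n^{-4}$. The hypothesis on $\epsilon_n$ now gives, uniformly in $t$,

$$\mathbb E^t\Pi_nh^2(\cdot,G^0)\lessapprox\eta^2,\qquad\mathbb E^t\Pi_n|\xi|\lessapprox\eta^2,\qquad\mathbb E^t\Pi_n|\psi-t/2|\to0.\tag{14}$$

*Step 2: differentiating along the path.* Let $\Pi_{n-1}$ use the same prior and the first $n-1$ observations. Covariances, variances and $\bar F$ below refer to $\Pi_{n-1}$. The event $\{|Y_n|\le1\}$ is independent of those observations and has probability at least $c$. On it, $\Pi_n\ge e^{-5/2}\Pi_{n-1}$ by (3). So expected integrals of fixed nonnegative functions under $\Pi_{n-1}$, or under $\Pi_{n-1}\otimes\Pi_{n-1}$, are at most $C$ times their counterparts for $\Pi_n$.

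By symmetry in the observations, (8), and $\int\dot F=0$,
$$\frac d{dt}\mathbb E^t\Pi_ng=n\,\mathbb E^t\,\mathrm{Cov}\Big(g(G),\int F_G\dot F/\bar F\Big).$$
The inner integral equals $\xi(G)-\xi(\bar G)+e(G)$, where
$$e(G)=\int\frac{\dot F}{F^0}\,\frac{(F_G-\bar F)(F^0-\bar F)}{\bar F}.$$
By (3) and (4), $|e(G)|\lessapprox\eta\,h(G,\bar G)h(G^0,\bar G)+n^{-4}$. Thus $\mathbb E^t\Pi_{n-1}|e|\lessapprox\eta^3$ by (14). For every bounded $g$ we obtain

$$\Big|\mathbb E^1\Pi_ng-\mathbb E^0\Pi_ng-n\int_0^1\mathbb E^t\,\mathrm{Cov}(g,\xi)\,dt\Big|\lessapprox n\eta^3\|g\|_\infty.\tag{15}$$

Since $b>1/3$, the factor $n\eta^3$ tends to zero polynomially.

*Step 3: two choices of $g$.* Put $\tau=1/(n\eta)$ and let $\zeta$ be $\xi$ clipped to $[-\tau,\tau]$. Clipping is monotone and 1-Lipschitz, so $\mathrm{Var}\,\zeta\le\mathrm{Cov}(\zeta,\xi)$. Taking $g=\zeta$ in (15) and using (14) gives

$$n\int_0^1\mathbb E^t\,\mathrm{Var}\,\zeta\,dt\le n\int_0^1\mathbb E^t\,\mathrm{Cov}(\zeta,\xi)\,dt\lessapprox\eta^2.\tag{16}$$

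Next take $g=\psi w$, where $w=1-|\zeta|/\tau$. Since $\eta^2/\tau=n\eta^3$, (14) gives $\mathbb E^1\Pi_ng-\mathbb E^0\Pi_ng\to1/2$. Let primes denote values at an independent draw. Then
$$|g-g'|\le|\psi-\psi'|\min(w,w')+|\zeta-\zeta'|/\tau .$$
If $\min(w,w')>0$, then $\xi-\xi'=\zeta-\zeta'$. Multiplying by $|\xi-\xi'|/2$ and integrating gives
$$|\mathrm{Cov}(g,\xi)|\le\sqrt{\mathrm{Var}\,\psi\ \mathrm{Var}\,\zeta}+\mathrm{Cov}(\zeta,\xi)/\tau .$$
By (16), the last term contributes $o(1)$ in (15). Cauchy–Schwarz and (16) then yield
$$1\lessapprox n\eta^2\int_0^1\mathbb E^t\,\mathrm{Var}\,\psi\,dt\lessapprox n\eta^2\sup_tU_n(G^t),$$
where the second inequality uses (13).

Letting $b\uparrow a$ shows that $\sup_{G_0}U_n(G_0)\ge n^{2a-1-o(1)}$. Because $a>1/3$, the term $\epsilon_n$ is of smaller order. Now (2) gives $\delta_n\ge n^{2a-1-o(1)}$. ∎

### A.6 Proof of Proposition 3

Normalize $u(x)=1$, so that $u(\theta)=\prod_i(\theta-z_i)/(x-z_i)$ over its complex roots. Let $z_1,\dots,z_m$ be the roots within distance $4$ of $x$. Each remaining factor has modulus at least $1/2$ on $[-1,1]$.

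For $i\le m$, let $x_i$ be the real point with $|x_i-x|=|z_i-x|$ on the same side of $x$ as $\mathrm{Re}\,z_i$, choosing either side in a tie. Then $|x_i-z_i|\le\sqrt2\,|\mathrm{Im}\,z_i|$, so $|\theta-x_i|\le3|\theta-z_i|$ for real $\theta$. Put
$$l_i(\theta)=\frac{\theta-x_i}{x-x_i},\qquad v=\prod_{i\le m}l_i .$$
It follows that $|v|\le3^ku$ on $[-1,1]$.

The number $\Gamma=\prod_{i\le m}|x-z_i|^{-1}$ is the modulus of the divided difference $u[z_1,\dots,z_m,x]$. The Hermite–Genocchi formula gives
$$\Gamma\le\max_{|z|\le5}\frac{|u^{(m)}(z)|}{m!}\le\sum_{j\ge m}\frac{|u_j|}{\sqrt{j!}}\binom jm5^{j-m}\le\frac{6^k\|u\|_*}{\sqrt{m!}} .$$

Let $I=\{i:x_i<x\}$ and $J=\{i:x_i>x\}$. We claim that the constant $1$ is a convex combination of products $\prod_{i\in E}l_i$, where each $E\subset I\cup J$ contains $I$ or contains $J$. If $I$ or $J$ is empty, use the empty product. Otherwise choose $i\in I$ and $j\in J$. The functions $l_i,l_j$ equal $1$ at $x$ and have slopes of opposite signs, so $1=pl_i+(1-p)l_j$ for some $p\in(0,1)$. Multiply the first term by a representation of $1$ for $(I\setminus\{i\},J)$ and the second by one for $(I,J\setminus\{j\})$. The claim follows by induction.

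Let $P$ be the sum of the weighted terms with $E\supset J$. For $\theta>x$, every factor indexed by $I$ is at least $1$, so $|P(\theta)|\le|v(\theta)|$. For $\theta\le x$, every factor indexed by $J$ is at least $1$, so $|1-P(\theta)|\le|v(\theta)|$. Thus $|1_{[-1,x]}-P|\le3^ku$ on $[-1,1]$.

The absolute monomial coefficients of $l_i$ sum to at most $6/|x-x_i|$, and this bound is at least $1$. Since $\deg P\le m$, we get $\|P\|_*\le6^m\Gamma\sqrt{m!}\le36^k\|u\|_*$. Integrating $1_{[-1,x]}=(1_{[-1,x]}-P)+P$ against $\nu$ completes the proof. ∎

### A.7 Proof of Theorem 3

For $a=1/2$ the DP suffices, by Lemma 1. Assume $a<1/2$, and put $\epsilon=n^{-a}$ and $\beta=n\epsilon^2$.

*Step 1: the prior.* Let $k$ be the least integer with $\sqrt{k!}\ge n^3$, and let $\lambda$ be the uniform law on $[-1,1]$. Write $\mu(G)=(\mu_1(G),\dots,\mu_k(G))$, and let $\mathcal M$ be the interior of the convex set $\mu(\mathcal G)$. For a polynomial $u$ of degree at most $k$, put $\langle u,\mu\rangle=u_0+\sum_{j\ge1}u_j\mu_j$. On $\mathcal M$ define the concave function
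$$S(\mu)=\min_{u\ge0\text{ on }[-1,1]}\Big\{\langle u,\mu\rangle-1-\int\log u\,d\lambda\Big\}\le0 .$$

Because $\mu$ is interior, $\langle u,\mu\rangle\ge c(\mu)\|u\|_*$ for nonnegative $u$. The objective is thus coercive. It is also lower semicontinuous and strictly convex, so it has a unique minimizer $u_\mu$. Adding a small positive constant shows that $\int u_\mu^{-1}d\lambda\le1$, so $u_\mu$ has no zero on $[-1,1]$. Stationarity now says that $G_\mu=u_\mu^{-1}\lambda$ is a probability measure with $\mu(G_\mu)=\mu$. In particular $\langle u_\mu,\mu\rangle=1$.

By the implicit function theorem, $S$ is smooth and $\partial_jS(\mu)=(u_\mu)_j$. At a boundary point of $\mathcal M$, a supporting hyperplane gives a nonzero $u\ge0$ with $\langle u,\mu\rangle=0$. Testing large multiples of $u$ shows that $S\to-\infty$ at the boundary.

The prior draws $\mu\in\mathcal M$ with density proportional to $e^{\beta S(\mu)}$ and sets $G=G_\mu$.

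*Step 2: contraction.* Put $p_\mu=1+\sum_{j=1}^k\mu_jH_j$. By (3) and (7), on $|y|\le R$ we have $p_\mu>0$ and

$$|F_G/\phi-p_{\mu(G)}|\lessapprox n^{-3},\qquad p_\mu+1/p_\mu\lessapprox1.\tag{17}$$

Let $\mu^0=\mu(G_0)$. Since $\langle u,\mu^0\rangle\ge0$ for nonnegative $u$, the definition of $S$ gives $S((1-t)\mu^0+t\mu)\ge S(\mu)+\log t$. Hence $(1-t)\mu^0+t\mathcal M$ has prior mass at least $t^{k+\beta}$. For $t=n^{-2}$, this set lies in $\{\rho(G_\mu,G_0)\le1/n\}$ by (7) and (17). Lemma 1 applies with $L=2(k+\beta)\log n$, and so $\epsilon_n\lessapprox\epsilon$.

*Step 3: a good event.* Uniformly in $G_0$, there is an event $\Omega'\subset\Omega$ of probability $1-O(1/n)$ on which:

1. $\Pi_n\{nh^2(G,G_0)>CL\}\le1/n$;
2. $\big|n^{-1}\sum_i(H_j\phi/F_0)(Y_i)\big|\lessapprox n^{-1/2}$ for $1\le j\le k$;
3. $|z|^2\lessapprox n^{-1}\sum_i\big\{\sum_{j=1}^kz_jH_j(Y_i)\big\}^2$ for all $z\in\mathbb R^k$.

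The first property follows from (9). For the other two, apply Hoeffding's inequality to $H_j\phi/F_0$ and $H_jH_l$, set to zero outside $|y|\le R$. These functions are bounded by $n^{o(1)}$. The truncated mean in property 2 is $O(n^{-2})$, because $\int H_j\phi=0$. For property 3, let $P=\sum_jz_jH_j$ with $|z|=1$. Then $\int P^2\phi=1$ and $\int P^4\phi\le C^k$, so (3) gives $\int_{|y|\le R}P^2F_0\ge e^{-R-1/2}/2$. This dominates the sampling error in the Gram matrix, which is at most $n^{-1/2+o(1)}$.

*Step 4: concentration around a mode.* Work on $\Omega'$ and set
$$\Psi(\mu)=\sum_i\log p_\mu(Y_i)+\beta S(\mu).$$
By (17), the posterior density of $\mu$ is at most $2e^\Psi/\int e^\Psi$. The function $\Psi$ is concave and has a maximizer $\mu^*\in\mathcal M$. Put $u^*=u_{\mu^*}$ and $\Delta=\Psi(\mu^*)-\Psi$.

Convexity gives $\Delta((\mu+\mu^*)/2)\le\Delta(\mu)/2$, so $\int e^{-\Delta/2}\le2^k\int e^{-\Delta}$. Therefore $\mathcal N=\{\Delta\le(\log n)^2\}$ has posterior mass at least $1-1/n$. Since $\nabla\Psi(\mu^*)=0$,
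$$\Delta(\mu)=\sum_i\gamma\Big(\frac{p_\mu(Y_i)}{p_{\mu^*}(Y_i)}\Big)+\beta\int\gamma\Big(\frac{u^*}{u_\mu}\Big)d\lambda,\qquad\gamma(x)=x-1-\log x\ge(\sqrt x-1)^2.$$
Property 3, (17) and Cauchy–Schwarz give, for $\mu\in\mathcal N$,

$$|\mu-\mu^*|\lessapprox n^{-1/2},\qquad\int\big|u^*/u_\mu-1\big|\,d\lambda\lessapprox\beta^{-1/2}.\tag{18}$$

By property 1, some $\mu\in\mathcal N$ has $h(G_\mu,G_0)\lessapprox\epsilon$. Then (7) and (18) give $|\mu^*-\mu^0|\lessapprox\epsilon$, so $|1/p_{\mu^*}-\phi/F_0|\lessapprox\epsilon$ on $|y|\le R$. The equations $\nabla\Psi(\mu^*)=0$ read
$$\beta u_j^*=-\sum_iH_j(Y_i)/p_{\mu^*}(Y_i),\qquad1\le j\le k.$$
Property 2 now gives $|u_j^*|\lessapprox n\epsilon/\beta=1/\epsilon$. Since $\langle u^*,\mu^*\rangle=1$, we conclude that $\|u^*\|_*\lessapprox1/\epsilon$.

*Step 5: the Bayes rule.* For $\mu\in\mathcal N$, apply Proposition 3 to $u^*$ and $\nu=G_\mu-G_{\mu^*}$. By (18) and $n^{-1/2}/\epsilon=\beta^{-1/2}$,
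$$u^*(x)\,|\nu([-1,x])|\lessapprox\beta^{-1/2}\qquad(|x|\le1).$$
Peyre (2018, Theorem 1) proves that $W_2(G,G')\le2\|G-G'\|_{\dot H^{-1}(G)}$, where the norm is the supremum of $|\int f\,d(G-G')|$ over $f$ with $\int|f'|^2dG\le1$. The density of $G_{\mu^*}$ is $1/(2u^*)$, so integration by parts and Cauchy–Schwarz give
$$D^2(G_\mu,G_{\mu^*})\le8\int_{-1}^1\nu([-1,x])^2\,u^*(x)\,dx\lessapprox\frac1\beta\int_{-1}^1\frac{dx}{u^*(x)}=\frac2\beta .$$
Thus the posterior expected loss $V$ of the Bayes rule satisfies $\mathbb E_0V\lessapprox1/\beta$.

On the line, the quantile function of the Bayes rule is the posterior mean $\widehat Q$ of the quantile functions $Q_G$. Expand $\phi(\cdot-Q_G(t))$ about $\widehat Q(t)$ and integrate over $t\in(0,1)$ and the posterior. The linear term vanishes, leaving
$$\Big\|\int F_G\,d\Pi_n-F_{\widehat G}\Big\|_1\le\tfrac12\|\phi''\|_1\,V .$$
Hence $\delta_n\lessapprox1/\beta+\epsilon$. Since $a\ge1/3$, we have $\epsilon\le1/\beta=n^{-(1-2a)}$, which completes the proof. ∎
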